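# Estimating the probabilities of misclassification in arbitrary populations when the dimension and the sample sizes are large

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the conditional probability of misclassification can be estimated without a model for the populations. Let $p$ be the dimension and $n$ the size of the first sample. For Fisher's rule, with $p$ and $n$ large and a second sample of size greater than $p$, every estimator has worst-case mean squared error (MSE) at least of order $\min(1,p/n)^2$. Thus no method is uniformly consistent when $p$ is proportional to $n$.

We obtain upper bounds by moving the bias correction of cross-validation (CV) inside the indicator function. They hold at every large sample size if the dimension, the second sample size and the cut-off point are polynomially bounded, and the MSE is averaged over cut-off points in an interval of length $n^{-a}$, for any fixed $a$. In this sense the minimax MSE for Fisher's rule is $(p/n)^2n^{o(1)}$ for $n^{2/3}\le p\le n$, and has exact order $(p/n)^2$ for $n^{0.96}\le p\le n$. For the quadratic rule, the MSE is at most of order $n^{\varepsilon}\{(p/n)^2+n^{-1/2}\}$.

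*Mathematics Subject Classification.* Primary 62H30; Secondary 62C20.

*Key words and phrases.* Discriminant analysis; Probability of misclassification; Cross-validation; Minimax risk; High-dimensional.

## 1. Introduction

In this paper, we ask whether the error of a discriminant rule can be estimated from its own training data when nothing is known about the populations. For $k=1,2$, let $x_{k1},\dots,x_{kN_k}$ be independent observations from a population $\Pi_k$ on $\mathbb R^p$, with mean $\bar x_k$ and centered sum of squares and products $W_k$. Put $N=N_1+N_2$ and

$$S=\frac{W_1+W_2+\lambda I}{N-2},\qquad S_k=\frac{W_k+\lambda I}{N_k-1}.$$

The classical rules have $\lambda=0$. We allow any $\lambda\ge0$ so as to include discrete populations. The discriminant functions considered are

$$D_b(x)=(x-\bar x_2)^\top S^{-1}(x-\bar x_2)-b(x-\bar x_1)^\top S^{-1}(x-\bar x_1),$$

$$d_Q(x)=(x-\bar x_2)^\top S_2^{-1}(x-\bar x_2)-(x-\bar x_1)^\top S_1^{-1}(x-\bar x_1)+\log\frac{|S_2|}{|S_1|}.$$

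The family $D_b$ is due to Fujikoshi and Seo (1998), and $d_F=D_1/2$ is Fisher's linear function. A function $d$ and a cut-off point $c$ assign $x$ to $\Pi_2$ when $d(x)\le c$. Our target is the probability of misclassification given the training data,

$$P(2|1)=\Pi_1\{x:d(x)\le c\},$$

and $\mathrm{MSE}(\hat P)=\mathrm E\{\hat P-P(2|1)\}^2$. The treatment of $P(1|2)$ is symmetric. We write $n=N_1$ and $x_i=x_{1i}$.

The usual non-parametric estimator is CV (Lachenbruch and Mickey, 1968). For normal populations with a common covariance matrix and $p/N\to c_0\in(0,1)$, Nakagawa (2018) showed that CV estimates the expectation of $P(2|1)$ with MSE $O(N^{-1})$. He proposed three bias corrections. He left open the non-normal case, the quadratic rule, and the search for non-parametric methods with smaller MSE.

Other high-dimensional results concern smooth losses under regularity conditions (Rahnama Rad *et al.*, 2020; Zou *et al.*, 2026). Stability of a real-valued prediction can also be used for indicator losses, at the price of a density assumption or a margin that dominates the effect of one observation (Bousquet and Elisseeff, 2002; Amann *et al.*, 2023). Devroye and Wagner (1979) gave distribution-free bounds for potential function rules, whose discriminant functions are additive in the observations. Nachum *et al.* (2026) studied the limits of $k$-fold CV itself.

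For $d_F$ and $d_Q$, the best distribution-free bounds that we know are the Vapnik–Chervonenkis (VC) bounds for the apparent error rate (see Boucheron *et al.*, 2005). They give MSE $O(p/n)$ and $O(p^2/n)$, respectively.

We show that no estimator for $d_F$ can improve on the order $(p/n)^2$. Apart from a factor $n^\varepsilon$ and a term for numerical ties, we then improve the two VC bounds to

$$(p/n)^2+\sqrt p/n\qquad\text{and}\qquad(p/n)^2+n^{-1/2}.$$

The idea is to apply the leave-two-out correction of Nakagawa (2018), to higher order, to the discriminant function rather than to the error rate. Its analysis rests on the theorem of Kane (2014) on signs of polynomials.

Section 2 gives the lower bound, and section 3 gives two estimators. Section 4 determines the minimax risk. The main proofs are in the appendix.

## 2. Asymptotic properties in arbitrary populations

We first note that CV can fail even when $p=1$.

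**Example 1.** Let $N_1=N_2=n$, $\lambda=0$ and $|c|\le n^{-3}$. Each population puts mass $1-1/n$ at $0$. The remaining mass is at $1$ for $\Pi_1$ and at $-1-1/(2n)$ for $\Pi_2$. With probability at least $e^{-2}$, each sample has exactly one nonzero value. On this event, removing $j$ zeros from the first sample gives

$$d_F(0)=\frac{\bar x_2^2-\bar x_1^2}{2S}=\frac{1-2j+o(1)}{2n^2}\qquad(j=0,1,2).\tag{1}$$

Hence $P(2|1)\to0$, while the leave-one-out and leave-two-out estimates tend to 1. So does their combination, Method I of Nakagawa (2018). The same holds if the atoms are replaced by sufficiently narrow normal distributions.

This defect will be repaired in section 3. The next theorem gives an obstruction that applies to all estimators.

**Theorem 1.** *There are absolute constants $\gamma>0$ and $p_0$ with the following property. Let $d=d_F$, $\lambda=0$, $\min(p,n)\ge p_0$ and $N_2>p$. For every $c$ and every estimator $\hat P$, there is a mixture $\Pi_1$ of two nonsingular normal distributions such that, with $\Pi_2=N_p(0,I)$,*

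$$\mathrm{MSE}(\hat P)\ge\gamma\min(1,p/n)^2 .$$

*If $p\ge n+2$, then $\Pi_1$ can be taken normal. The same statements hold for the MSE averaged over any distribution of $c$.*

Thus, in part of the range $p/N\to c_0\in(0,1)$, consistent estimation becomes impossible over normal populations with unrestricted means and covariance matrices.

## 3. Correcting the discriminant function in CV

Fix $a\ge1$ and $0<\varepsilon<1$. In this section we assume the following.

- **(C1)** Each of $p$, $N_2$, $|b|$ and $|c|$ is at most $n^a$.
- **(C2)** If $\lambda=0$, neither population gives mass to a hyperplane, and $p$ is small enough that the inverses in $d$ exist after $\lfloor\sqrt n\rfloor$ observations are removed from the first sample.

Condition (C2) only ensures that the rules are defined. For a new observation $x$ from $\Pi_1$, let

$$\tau=\Pr(|d(x)-c|\le n^{-a}).$$

This is the probability of a numerical tie.

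**Remark 1.** The exponent $a$ is arbitrary and does not affect the rates below. By Fubini's theorem, the average of $\tau$ over $c$ in an interval of length at least $n^{1-a}$ is at most $2/n$, for all populations. So $\tau$ is removed by randomizing a remote digit of the cut-off point.

Let $B=W_2+\lambda I$ for $D_b$, and $B=\lambda I$ for $d_Q$. With $z=(1,x^\top)^\top$, define

$$A=\mathrm{diag}(0,B)+\sum_{i=1}^nz_iz_i^\top,\qquad H_{ij}=z_i^\top A^{-1}z_j,\qquad \bar h=\frac1n\sum_{i=1}^nH_{ii}\le\frac{p+1}n .$$

Let $A_0$ be $A$ computed from the first $n-M$ observations, and put

$$\pi(M,L)=\Pi_1\{x:z^\top A_0^{-1}z>L\}.$$

### 3.1. Method A: Extrapolating inside the indicator

Let $d^{(-J)}$ be constructed without the $x_i$, $i\in J$, keeping $b$ and $\lambda$ fixed. For disjoint index sets $J_0,\dots,J_r$ of equal size, write $J_U=\bigcup_{l\in U}J_l$ and define

$$\tilde d(x)=\sum_{U\subset\{1,\dots,r\}}(-1)^{|U|}\frac{r+1}{|U|+1}\,d^{(-(J_0\cup J_U))}(x).\tag{2}$$

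The weights sum to one, and $\tilde d$ does not use the observations in $J_0$. Let $\hat P_r$ be the average of $1(\tilde d(x_{i_0})\le c)$ over all choices of distinct singletons $J_l=\{i_l\}$.

The case $r=0$ is CV. For $r=1$, we classify $x_i$ by $2d^{(-i)}-d^{(-i,-j)}$, which restores the correct sign in (1). The extrapolation is of generalized jackknife type (Schucany *et al.*, 1971). Yanagihara and Fujisawa (2012) and Nakagawa (2018) applied such corrections to the CV criterion.

**Theorem 2.** *Let $d$ be $D_b$ or $d_Q$, and assume (C1) and (C2). There are $r$, $C$ and $n_0$, depending only on $a$ and $\varepsilon$, such that for all populations and all $n\ge n_0$,*

$$\mathrm{MSE}(\hat P_r)\le C\left[n^\varepsilon\left\{\frac{p^2}{n^2}+\frac1{\sqrt n}\right\}+\tau\right].$$

The same estimator has a second bound, which is useful when $p$ is proportional to $n$.

**Theorem 3.** *In the setting of Theorem 2, for every $0<\theta<1$,*

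$$\mathrm{MSE}(\hat P_r)\le C\left[\mathrm E\,\pi(\lfloor n^{1/5}\rfloor,n^a)^2+\Pr(\bar h>1-\theta)+\theta^{-1}n^{-1/10+\varepsilon}+\tau\right].$$

**Corollary 1.** *Let $d$ be $D_b$ or $d_Q$, and assume (C1), (C2), $\limsup p/n<1$ and $\Pi_1\{\|x\|>n^a\}\to0$. Assume also that either $\lambda\ge n^{-a}$, or the largest $\Pi_1$-mass of a slab of width $n^{-a}$ is $o(1/n)$. Then, for some $r=r(a)$, the MSE of $\hat P_r$ tends to zero when averaged over $c$ in any subinterval of $[-n^a,n^a]$ of length at least $n^{-a}$.*

**Proof.** In the first case, $z^\top A_0^{-1}z\le1+\|x-x_1\|^2/\lambda$.

In the second case, write $z=\sum_{i\le p+1}t_iz_i$, so that $z^\top A_0^{-1}z\le\sum t_i^2$. Here $|t_i|$ is the ratio of the distances of $x$ and $x_i$ from the hyperplane through the other $p$ points. With probability tending to one, all these ratios are at most $4n^{2a}$.

Now apply Theorem 3 and Remark 1 with $4a+2$ in place of $a$, $\varepsilon=1/20$ and a small fixed $\theta$. ∎

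The corollary needs no moments and no independence of the coordinates. It excludes only scales that differ by more than a power of $n$.

### 3.2. Method B: Using several block sizes

For the linear rule we can reduce the term $n^{-1/2}$. Put $\delta=\varepsilon/5$, $L=n^{-2\delta}$ and $M=\lfloor nL\rfloor$. Among the last $M$ observations of the first sample, retain those with $z^\top A_0^{-1}z\le L$. Let $s$ be their number, and $\hat\Pi_k$ the empirical distribution of the first $k$ of them. If $s<M/2$ or $p>M$, set $\hat P_B=0$.

Otherwise, let $k_0$ be the largest power of 2 with $(r+1)k_0\le M/2$. Put $k_l=2^{-l}k_0$, and let $\ell$ be the first $l$ with $k_l\le M/p$. Define $\psi_l(x)=1(\tilde d(x)\le c)$, where $J_0,\dots,J_r$ are the first $r+1$ consecutive blocks of $k_l$ retained observations. With $\psi(x)=1(d(x)\le c)$, define

$$\hat P_B=\hat\Pi_{k_0}\psi_0+\sum_{l=1}^{\ell}\hat\Pi_{k_l}(\psi_l-\psi_{l-1})+\hat\Pi_s(\psi-\psi_\ell).\tag{3}$$

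The telescoping follows multilevel Monte Carlo (Giles, 2008). The last term resembles the correction of Burman (1989).

**Theorem 4.** *In the setting of Theorem 2, let $d=D_1=2d_F$. Then*

$$\mathrm{MSE}(\hat P_B)\le Cn^\varepsilon\left\{\frac{p^2}{n^2}+\frac{\sqrt p}{n}+\frac pn\,\tau\right\}.$$

## 4. The minimax risk

Let $d=d_F$, $\lambda=0$ and $p<N_2\le n^a$. For an interval $I\subset[-n^a,n^a]$ of length $|I|\ge n^{-a}$, define

$$\mathcal R=\inf_{\hat P}\sup_{\Pi_1,\Pi_2}\frac1{|I|}\int_I\mathrm{MSE}(\hat P)\,dc .$$

The estimator may depend on $c$. The supremum is over all populations that give no mass to hyperplanes.

**Theorem 5.** *For all sufficiently large $n$, the following hold.*

1. *If $n^{2/3}\le p\le n$, then $\gamma(p/n)^2\le\mathcal R\le C_{a,\varepsilon}\,n^\varepsilon(p/n)^2$.*
2. *If $p\ge n^{0.96}$, then $\gamma\min(1,p/n)^2\le\mathcal R\le C_a\min(1,p/n)^2$.*

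*Moreover, $\mathcal R\to0$ as $n\to\infty$ if and only if $p/n\to0$. This last statement also holds for a single cut-off point, without averaging.*

**Proof.** The lower bounds are Theorem 1. For the upper bounds, use Remark 1 with $a+1$ in place of $a$.

Part 1 follows from Theorem 4, since $\sqrt p/n\le(p/n)^2$ in that range. Part 2 is trivial if $p+1>n/2$. Otherwise, use Theorem 3 with $\theta=1/2$ and $\varepsilon=0.02$, and bound $\mathrm E\pi^2$ by Lemma A.2(i).

The last assertion follows from Theorem 1 and the VC bound $O(p/n)$. ∎

## 5. Conclusion

For Fisher's rule in high dimension, the smallest possible worst-case root MSE is of order $p/n$, in the sense of Theorem 5. Ordinary CV is not uniformly consistent, but extrapolating the discriminant function leads to estimators that attain this order. The same correction applies to the quadratic rule.

The populations in Theorem 1 are extremely ill-conditioned. Corollary 1 shows that this is unavoidable for the averaged risk when $\limsup p/n<1$.

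Several questions remain. We have not removed the tie term $\tau$ at a single cut-off point. Our bounds for Fisher's rule do not match for $p\ll n^{2/3}$, and we prove no lower bound for the quadratic rule. The order $r$ supplied by the proof is a large constant, and we have not studied small $r$ numerically.

## Appendix

Except in A.2, we condition on the second sample. The resulting bounds can then be integrated over it.

### A.1. Lemmas on polynomials and leverages

We use the following result of Kane (2014). If $g$ is a real polynomial of degree at most $r$ on $\{-1,1\}^s$, then at a uniformly random point the expected number of coordinates whose reversal changes $1(g>0)$ is at most $C_r\sqrt s(\log2s)^{C_r}$.

Let $Y_1,\dots,Y_s$ be i.i.d. We call a set function a *polynomial of degree $r$* if it has the form

$$f(T)=\sum_{U\subset T,\ |U|\le r}\varphi_{|U|}(Y_U),$$

with non-random symmetric measurable kernels $\varphi_j$. Put $F=f(\{1,\dots,s\})$, and form $\tilde F$ from $f$ by (2) with $J_l=\{l+1\}$.

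**Lemma A.1.** *For $s>r\ge1$ and $0<\alpha<\beta$,*

$$\Pr\left(\alpha\le|F|\le\beta,\ |\tilde F-F|>|F|/2\right)\le C_r\{1+\log(\beta/\alpha)\}\,s^{-1/2}(\log2s)^{C_r}.$$

**Proof.** Let $F'$ be $F$ with one variable replaced by an independent copy. Generate two copies of each $Y_i$ and select one by a uniform sign. Given the copies, $F$ is a polynomial of degree at most $r$ in the signs. Kane's theorem and symmetry give, for every $t$,

$$\Pr\{1(F>t)\ne1(F'>t)\}\le C_rs^{-1/2}(\log2s)^{C_r}.\tag{4}$$

Next we express $\tilde F$ through samples of the full size $s$. Adjoin $r$ independent copies to $Y_1,\dots,Y_{r+1}$, and call these $2r+1$ variables free. For a set $T$ of free variables, let $g(T)$ be $f$ evaluated on $T$ together with $Y_{r+2},\dots,Y_s$. Given the latter variables, $g$ is a polynomial of degree $r$. Let $\bar\varphi_j(T)$ be the average of its $j$th kernel over the $j$-subsets of $T$.

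For $|J|=r$, the average of $g$ over the $l$-subsets of $J$ is $\sum_{j\le r}\binom lj\bar\varphi_j(J)$. This is a polynomial of degree at most $r$ in $l$, and (2) is its extrapolation to $l=r+1$. Thus $\tilde F=\tilde g(\{2,\dots,r+1\})$, where

$$\tilde g(J)=\sum_{j\le r}\binom{r+1}j\bar\varphi_j(J).$$

It follows that

$$g(T)=\frac1{r+1}\sum_{J\subset T,\ |J|=r}\tilde g(J)\qquad(|T|=r+1).$$

The inclusion matrix $W=(1(J\subset T))_{T,J}$ of this system is square. It is nonsingular, because $W^\top W=I+VV^\top$, where $V$ is the inclusion matrix between $r$-sets and $(r-1)$-sets. Hence

$$\tilde F=\sum_{|T|=r+1}c_T\,g(T),\qquad\sum_Tc_T=1,$$

with coefficients depending only on $r$.

Put $\eta=(2r\sum|c_T|)^{-1}$. Join $\{1,\dots,r+1\}$ to each $T$ by a fixed chain of at most $r$ single replacements. Consecutive values of $g$ on a chain have the joint law of $(F,F')$. If every step changes $g$ by at most $\eta|F|$, then $|\tilde F-F|\le|F|/2$.

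Otherwise, the first larger step on some chain starts from a value of modulus in $[|F|/2,3|F|/2]$. When $\alpha\le|F|\le\beta$, this step crosses one of the points $\pm(\alpha/4)(1+\eta/4)^j$, $j\ge0$, of modulus at most $2\beta$. Apply (4) to each step and each of these points. ∎

Put $m_i=1-H_{ii}$ and $\rho_{ij}^2=H_{ij}^2/(m_im_j)$.

**Lemma A.2.** *Suppose that $A$ remains nonsingular almost surely after any two observations are removed. With an absolute constant $C$,*

(i) $\ \mathrm E\left[\Pi_1\{z^\top A^{-1}z>L\}^2\right]\le C(1+1/L)^2\{(p/n)^2+1/n\}$ *for $L>0$;*

(ii) $\ \mathrm E\left[\rho_{12}^2\,1\{m_1\ge(1+L)^{-1},\ \bar h\le1-\theta\}\right]\le C\log(2+2L)/(\theta\sqrt n)$ *for $L\ge1$.*

**Proof.** A superscript $(j)$ denotes removal of $x_j$. The Sherman–Morrison formula gives

$$m_i=\{1+z_i^\top(A^{(i)})^{-1}z_i\}^{-1},\qquad m_i^{(j)}=m_i(1-\rho_{ij}^2).$$

Since $H^2\le H$, we have $\sum_{i\ne j}H_{ij}^2\le m_j$. Therefore

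$$\sum_{i\ne j}(m_i-m_i^{(j)})=\sum_{i\ne j}m_i\rho_{ij}^2\le1.\tag{5}$$

Let $\mu(A)=\int(1+z^\top A^{-1}z)^{-1}d\Pi_1$ and $\zeta_i=m_i-\mu(A^{(i)})$. Then $|\zeta_i|\le1$, and $\zeta_i$ has mean zero given the other observations. For $i\ne j$, (5) and exchangeability give

$$\mathrm E\zeta_i\zeta_j=\mathrm E(\zeta_i-\zeta_i^{(j)})\zeta_j\le2\,\mathrm E(m_i-m_i^{(j)})\le\frac2{n-1}.$$

So the sum of the $\zeta_i$ over any fixed index set has second moment at most $3n$. As $\mu(A)\ge\mu(A^{(i)})$,

$$1-\mu(A)\le\bar h+n^{-1}\Big|\sum_i\zeta_i\Big|.\tag{6}$$

The probability in (i) is at most $(1+1/L)\{1-\mu(A)\}$, which proves (i).

For (ii), put $\Lambda=\log(2+2L)$ and $\Psi=\log\max\{1,(2+2L)m_1\}\in[0,\Lambda]$. For $j\ge2$, let

$$\Delta_j=\Psi-\Psi^{(j)}=\min\{\Psi,-\log(1-\rho_{1j}^2)\}.$$

Then $0\le\Delta_j\le2\Lambda\rho_{1j}^2$, and $\Delta_j\ge\rho_{1j}^2/2$ when $m_1\ge(1+L)^{-1}$. Using $\mathrm E\Psi^{(j)}\zeta_j=0$ and (5),

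$$\sum_{j\ge2}\mathrm E\Delta_j\mu(A^{(j)})=\mathrm E\sum_{j\ge2}\Delta_jm_j-\mathrm E\Big[\Psi\sum_{j\ge2}\zeta_j\Big]\le2\Lambda+\Lambda\sqrt{3n}.$$

By (5) for $n+1$ observations, $\mathrm E\{\mu(A)-\mu(A^{(j)})\}\le1/n$. By (6), $\theta\le\mu(A)+n^{-1}|\sum\zeta_i|$ when $\bar h\le1-\theta$. Hence

$$\theta\sum_{j\ge2}\mathrm E\left[\Delta_j1(\bar h\le1-\theta)\right]\le3\Lambda+2\Lambda\sqrt{3n}.$$

Symmetry in $j$ proves (ii). ∎

### A.2. Proof of Theorem 1

*Construction.* Put $q=\min(p-2,n-1)$ and $\omega=q/(2n)$. For the assertion about normal populations, put instead $q=n$ and $\omega=1$. Let $\sigma=q^{-1/2}$, let $u$ be large, and let $\Gamma$ belong to the group $\mathcal T$ of $q\times q$ upper triangular matrices with positive diagonal.

Number the coordinates $0,\dots,p-1$. The first component of $\Pi_1$ has weight $\omega$ and coordinates

$$x^{0}=u^{q+1}(1+\sigma\xi),\qquad x^{j}=u^{q+1-j}(\Gamma^\top g)_j\quad(1\le j\le q).$$

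Here $\xi$, the entries of $g$ and the remaining coordinates are independent $N(0,1)$. The second component is $N_p(u^{q+2}e_{q+1},I)$.

Let $k$ be the number of training observations from the first component. The event $q/4\le k\le q$ has probability tending to one as $q\to\infty$. We condition on any such $k$ and on the component labels. Collect the underlying variables of these $k$ observations in $\boldsymbol\xi\in\mathbb R^k$ and a $k\times q$ matrix $G$. Let $G_1$ consist of its first $k-1$ columns.

*The limit as $u\to\infty$.* Regress the indicator of the first sample on $(1,x)$. Let $f$ be the fitted function and $Q$ the residual sum of squares. By the normal equations, the slope is $Q(W_1+W_2)^{-1}(\bar x_1-\bar x_2)$, while $f(\bar x_1)=1-Q/N_1$ and $f(\bar x_2)=Q/N_2$. Therefore

$$d_F(x)\le c\iff f(x)\le\frac12+Q\left\{\frac c{N-2}+\frac1{2N_2}-\frac1{2N_1}\right\}.\tag{7}$$

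Fix $\Gamma$ and all the underlying normal variables. Almost surely there is a unique $(\alpha,w)\in\mathbb R\times\mathbb R^{k-1}$ with

$$\alpha(\mathbf 1+\sigma\boldsymbol\xi)+G_1w=\mathbf 1.\tag{8}$$

As $\Gamma$ is triangular, (8) interpolates the $k$ observations using coordinates $0,\dots,k-1$, with coefficients $O(u^{-(q+2-k)})$. Adding the coefficient $u^{-q-2}$ on coordinate $q+1$ shows that $Q=O(u^{-2(q+2-k)})$.

The second sample has zero responses and a full-rank design that does not depend on $u$. Hence all the least-squares coefficients are $O(u^{-(q+2-k)})$. On the first component, the intercept and the coordinates $j\ge k$ therefore contribute $o(1)$. As $Q\to0$, the other coefficients, after rescaling, converge to those given by (8).

Thus $f(x)\to\alpha(1+\sigma\xi)+\sum_{j<k}g_jw_j$ at a new observation from the first component. If $\omega<1$, then $k<n$, so the second component occurs in the sample and $f\to1$ on it. By (7), for every $c$,

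$$P(2|1)\to P_\infty=\omega\,\Phi\left(\frac{1/2-\alpha}{(\alpha^2\sigma^2+\|w\|^2)^{1/2}}\right),\tag{9}$$

where $\Phi$ is the standard normal distribution function. The limit does not depend on $\Gamma$.

*A prior that hides the triangular factor.* The QR decomposition gives $G=U(I_k,0)T$. Here $U$ is Haar distributed on $O(k)$ and independent of $T\in\mathcal T$, whose last $q-k$ rows we take from the identity matrix. The data involve $G$ and $\Gamma$ only through $U$ and $T\Gamma$.

The group $\mathcal T$ is solvable, hence amenable. So for each compact subset of $\mathcal T$ there are probability measures on $\mathcal T$ whose left translates by that subset are uniformly as close to them as we wish in total variation. This is Reiter's condition, familiar from the Hunt–Stein theorem (see Bondar and Milnes, 1981).

Given $\eta>0$, we can therefore choose a prior for $\Gamma$ under which, for each $k$, the law of $(T,T\Gamma)$ is within $\eta$ of the product law of $(T,\Gamma)$. We may assume that $0\le\hat P\le1$. Then, for every $u$,

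$$\mathrm E(\hat P-P_\infty)^2\ge\mathrm E\,\mathrm{Var}(P_\infty\mid U,\boldsymbol\xi)-\eta.\tag{10}$$

*The conditional variance.* Write $U=(U_1,\nu)$, where $\nu$ is the last column, and let $T_1$ be the leading block of $T$ of order $k-1$. By (8),

$$\alpha=\frac{\nu^\top\mathbf 1}{\nu^\top\mathbf 1+\sigma\nu^\top\boldsymbol\xi},\qquad w=T_1^{-1}v,\qquad v=U_1^\top\{(1-\alpha)\mathbf 1-\alpha\sigma\boldsymbol\xi\}.$$

The following estimates hold as $q\to\infty$, uniformly in $k$. The pair $(\nu^\top\mathbf 1,\nu^\top\boldsymbol\xi)$ tends in law to $N_2(0,I)$, so $1-\alpha=O_p(\sigma)$. The vector in braces is orthogonal to $\nu$. Hence $\|v\|=O_p(1)$, and

$$\|v\|\ge|\alpha|\sigma\|\boldsymbol\xi-\bar\xi\mathbf 1\|\ge1/3$$

with probability tending to one. Also, $v$ is spherically distributed and independent of $T_1$.

By Bartlett's decomposition,

$$T_1=\begin{pmatrix}T_0&t\\0&\chi\end{pmatrix},\qquad T_0^\top T_0\sim W_{k-2}(k,I),\quad t\sim N_{k-2}(0,I),\quad\chi^2\sim\chi_2^2,$$

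with independent blocks. Thus $w=w_0+w_1/\chi$, where

$$w_0=\begin{pmatrix}T_0^{-1}(v_1,\dots,v_{k-2})^\top\\0\end{pmatrix},\qquad w_1=v_{k-1}\begin{pmatrix}-T_0^{-1}t\\1\end{pmatrix}.$$

For a spherical vector $y$ independent of $T_0$, we have $\|y\|^2/\|T_0^{-1}y\|^2\sim\chi^2_3$. Moreover, $\|t\|^2/k\to1$ in probability, and $\sqrt k\,v_{k-1}/\|v\|$ tends in law to $N(0,1)$. So there is an absolute constant $K$ such that, for large $q$, with probability at least $1/2$,

$$3/4\le\alpha\le5/4,\qquad\|w_0\|\le K,\qquad1/K\le\|w_1\|\le K.$$

On this event, condition on all the underlying variables except $\chi$. If $\chi\ge1$, then

$$P_\infty/\omega\le\Phi\left(-\frac1{4\sqrt{2+4K^2}}\right)<\frac12 .$$

As $\chi\to0$, $P_\infty/\omega\to1/2$ uniformly. The conditional variance is therefore at least an absolute multiple of $\omega^2$.

Choose $\eta$ small in (10). Then choose $u$ large, using (9) and bounded convergence. The Bayes risk is at least an absolute multiple of $\omega^2$, so some $\Gamma$ has the required MSE. Bounded convergence applies equally after integration over $c$. ∎

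### A.3. Stability of the extrapolated rule

Put $\delta=\varepsilon/5$. Let $M\le n^{1-\delta}$ and $L\le n^a$, with $A_0$ nonsingular, and write $\pi=\pi(M,L)$. Call $x$ *ordinary* if $z^\top A_0^{-1}z\le L$. Let $O$ be the set of indices of ordinary observations among the last $M$, and put $s=|O|$.

Let $\mathcal G$ be generated by $O$ and all observations outside $O$. Given $\mathcal G$, the observations in $O$ are i.i.d. from $\Pi_O$, the law $\Pi_1$ conditioned to be ordinary.

Put $\mathcal V=\{s\ge M/2,\ \pi\le1/2\}\in\mathcal G$. Since $s$ is binomial given $A_0$,

$$\mathrm E(1-s/M)^2\le\mathrm E\pi^2+1/M,\qquad\Pr(\mathcal V^c)\le8\,\mathrm E\pi^2+4/M.\tag{11}$$

Write $\mathrm{cor}(\cdot)$ for the rescaling of a positive definite matrix to unit diagonal. With $H_O=(H_{ij})_{i,j\in O}$, define

$$\mathcal E=\{\|\mathrm{cor}(I-H_O)-I\|_{\rm op}\le n^{-\delta}\}.$$

**Lemma A.3.** *There is $r=r(a,\varepsilon)$ such that the following holds for large $n$. Let $(r+1)k\le M/2$. On $\mathcal V$, form $\tilde\psi=1(\tilde d\le c)$ from $\mathcal G$-measurable disjoint blocks $J_0,\dots,J_r\subset O$ of size $k$. Then*

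$$\iota_k:=\mathrm E\left[1_{\mathcal V}\,\Pi_O|\tilde\psi-\psi|\right]\le C\left\{n^\delta\sqrt{k/M}+\tau+\Pr(\mathcal E^c)\right\}.$$

**Proof.** *Step 1: the size of the discriminant function.* For $T\subset O$, let $A_T$ and $d_T$ be computed after removing $O\setminus T$. The first sample then has size $n'=n-s+|T|$. With $y=(0,(x-\bar x_2)^\top)^\top$, block inversion shows that the two discriminant functions are

$$(n'+N_2-2)\{y^\top A_T^{-1}y-b\,z^\top A_T^{-1}z+b/n'\},$$

$$g(x)-(n'-1)\{z^\top A_T^{-1}z-1/n'\}-\log|A_T|+\log n'+p\log(n'-1),$$

where $g$ depends only on the second sample.

Fix an ordinary $x$. Define the $\mathcal G$-measurable scale $\sigma=1+y^\top A_\emptyset^{-1}y$ for $D_b$, and $\sigma=1+|d_\emptyset(x)|$ for $d_Q$. We have

$$z^\top A_T^{-1}z\le L,\qquad A_\emptyset\le A_T\le(1+ML)A_\emptyset .$$

By (C1), there is therefore $K_0=K_0(a)$ with

$$n^{-K_0}\sigma-n^{K_0}\le|d(x)-c|\le n^{K_0}\sigma.\tag{12}$$

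Put $K=a+2K_0+2$.

*Step 2: polynomial approximation.* Let $V=(z_i^\top A_\emptyset^{-1}z_j)_{i,j\in O}$ and $R=\mathrm{cor}(I+V)-I$. Woodbury's formula gives $(I+V)^{-1}=I-H_O$, so

$$I+R=\mathrm{cor}\left(\{\mathrm{cor}(I-H_O)\}^{-1}\right).$$

On $\mathcal E$, the eigenvalues and the diagonal entries of the inverse on the right lie between $(1+n^{-\delta})^{-1}$ and $(1-n^{-\delta})^{-1}$. Hence $\|R\|_{\rm op}\le3n^{-\delta}$. The same bound holds for every principal submatrix $R_T$.

For a vector $u$, put $v_i=z_i^\top A_\emptyset^{-1}u/\sqrt{1+V_{ii}}$, so that $v_i^2\le u^\top A_\emptyset^{-1}u$. Then

$$u^\top A_T^{-1}u=u^\top A_\emptyset^{-1}u-v_T^\top(I+R_T)^{-1}v_T,$$

$$\log|A_T|=\log|A_\emptyset|+\sum_{i\in T}\log(1+V_{ii})+\mathrm{tr}\log(I+R_T).$$

Given $\mathcal G$ and $u$, the number $v_i$ depends only on $x_i$, and $R_{ij}$ only on $(x_i,x_j)$. So $v_T^\top R_T^jv_T$ and $\mathrm{tr}\,R_T^j$ are polynomials of degree $j+1$ in the sense of A.1.

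Truncate both power series at order $j$. On $\mathcal E$, the remainders are at most $2M(3n^{-\delta})^{j+1}u^\top A_\emptyset^{-1}u$ and $2M(3n^{-\delta})^{j+1}$, respectively. Likewise replace $1/n'$, $\log n'$ and $\log(n'-1)$ by their Taylor polynomials of order $j$ about $n$. Since $|n'-n|\le n^{1-\delta}$, these remainders are $O(n^{-\delta(j+1)})$.

Multiplication by $|T|$ raises the degree by one. Taking $j$ large, we obtain $r=r(a,\varepsilon)$ and a polynomial $f$ of degree $r$, with kernels determined by $(\mathcal G,x)$, such that

$$|d_T(x)-c-f(T)|\le n^{-K}\sigma\quad\text{for all }T\subset O,\text{ on }\mathcal E.\tag{13}$$

*Step 3: signs.* Extend $J_0,\dots,J_r$ to $\lfloor s/k\rfloor$ disjoint blocks of size $k$, and condition on the leftover observations. Regarded as a function of the blocks, $f$ is again a polynomial of degree $r$ in i.i.d. variables. Passing to blocks in this way is a device of Peres (2004).

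Put $F=f(O)$. On $\mathcal V$, Lemma A.1 shows that the event

$$n^{1-K}\sigma/2\le|F|\le2n^{K_0}\sigma,\qquad|\tilde F-F|>|F|/2\tag{14}$$

has conditional probability at most $Cn^\delta\sqrt{k/M}$.

Suppose that $\mathcal E$ holds, that (14) fails, and that $|d(x)-c|\ge n^{1-K}\sigma$. By (12) and (13), $|F|$ lies in the range in (14), so $|\tilde F-F|\le|F|/2$. By (13), $d(x)-c$ and $\tilde d(x)-c$ are within $Cn^{-K}\sigma$ of $F$ and $\tilde F$. For large $n$, they therefore both have the sign of $F$.

If instead $|d(x)-c|<n^{1-K}\sigma$, then (12) gives $\sigma\le2n^{2K_0}$, and so $|d(x)-c|\le n^{-a}$. Since $\Pi_O\le2\Pi_1$ on $\mathcal V$, this case contributes at most $2\tau$. ∎

### A.4. Proofs of Theorems 2 and 3

We first show that

$$\mathrm{MSE}(\hat P_r)\le C\{\mathrm E\pi^2+1/M+\iota_1\}.\tag{15}$$

Let $\hat P_M$ and $\hat P_O$ be the average defining $\hat P_r$, restricted to tuples from the last $M$ indices and from $O$, respectively. The estimator $\hat P_r$ is the average of $\hat P_M$ over permutations of the sample. Hence $\mathrm{MSE}(\hat P_r)\le\mathrm{MSE}(\hat P_M)$ by Jensen's inequality. On $\mathcal V$,

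$$|\hat P_M-\hat P_O|\le(r+1)(1-s/M),\qquad|P(2|1)-\Pi_O\psi|\le\pi.$$

By (11), it remains to bound $\hat P_O-\Pi_O\psi$ on $\mathcal V$. We adapt the covariance argument of Devroye and Wagner (1979), conditionally on $\mathcal G$.

For a tuple $t$ with first index $i$, let $\psi_t$ be its extrapolated indicator and put $\zeta_t=\psi_t(x_i)-\Pi_O\psi_t$. Take a second tuple $u$ with first index $j\ne i$. Let a prime denote replacement of $x_j$ by an independent draw from $\Pi_O$.

The variable $\zeta_u$ has mean zero given everything except $x_j$, so it is orthogonal to $\zeta_t'$. Neither $\psi_t$ nor $\psi_t'$ uses $x_i$. Therefore

$$\mathrm E[1_{\mathcal V}\zeta_t\zeta_u]\le\mathrm E[1_{\mathcal V}|\zeta_t-\zeta_t'|]\le2\,\mathrm E[1_{\mathcal V}\Pi_O|\psi_t-\psi_t'|]\le8\iota_1.$$

The last inequality uses the chain $\psi_t,\ \psi,\ \psi_u=\psi_u',\ \psi',\ \psi_t'$.

Two tuples share their first index with frequency $1/s\le2/M$. So the average of the $\zeta_t$ has second moment at most $2/M+8\iota_1$ on $\mathcal V$. The average of $\Pi_O(\psi_t-\psi)$ has second moment at most $\iota_1$ there. This proves (15).

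*Theorem 2.* Take $L=n^{-2\delta}$ and $M=\lfloor nL\rfloor$. We may assume $p\le M$, since otherwise the bound is trivial. Lemma A.2(i), applied to the first $n-M$ observations, gives

$$\mathrm E\pi^2\le Cn^{4\delta}\{(p/n)^2+1/n\}.\tag{16}$$

To bound $\Pr(\mathcal E^c)$, condition on the unordered sample. The last $M$ observations then form a uniformly random subset. The vectors $v_i=A^{-1/2}z_i$ satisfy $\sum_iv_iv_i^\top\le I$, and $\|v_i\|^2\le L$ for $i\in O$.

First select indices independently with probability $M/n\le L$. The sum of $v_iv_i^\top$ over selected indices with $\|v_i\|^2\le L$ has independent positive semidefinite terms. Each term and the mean of the sum have norm at most $L$. By the matrix Chernoff inequality (Tropp, 2012), the norm of the sum exceeds $tL$ with probability at most $(p+1)(e/t)^t$ for $t\ge e$.

Exactly $M$ indices are selected with probability at least $1/(n+1)$. Taking $t=n^\delta/2$, we get $\|H_O\|_{\rm op}\le n^{-\delta}/2$ with probability at least $1-1/n$, for large $n$. This inequality implies $\mathcal E$, so

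$$\Pr(\mathcal E^c)\le1/n.\tag{17}$$

Now (15), (16) and Lemma A.3 prove Theorem 2.

*Theorem 3.* Take $L=n^a$ and $M=\lfloor n^{1/5}\rfloor$. For $i\in O$ we have $A^{(i)}\ge A_0$, and hence $m_i\ge(1+L)^{-1}$. Also,

$$\|\mathrm{cor}(I-H_O)-I\|_{\rm op}^2\le\sum_{i,j\in O,\ i\ne j}\rho_{ij}^2.$$

Markov's inequality and Lemma A.2(ii) give

$$\Pr(\mathcal E^c)\le\Pr(\bar h>1-\theta)+\frac{CM^2n^{2\delta}\log n}{\theta\sqrt n}.$$

Both $M^2/\sqrt n$ and $M^{-1/2}$ are of order $n^{-1/10}$. Hence (15) and Lemma A.3 prove Theorem 3. ∎

### A.5. Proof of Theorem 4

We may again assume $p\le M$. The retained observations are those in $O$, and (16) and (17) apply. By (11), it suffices to bound $\hat P_B-\Pi_O\psi$ on $\mathcal V$. From (3), this difference equals

$$(\hat\Pi_{k_0}-\Pi_O)\psi_0+\sum_{l=1}^{\ell}(\hat\Pi_{k_l}-\Pi_O)(\psi_l-\psi_{l-1})+(\hat\Pi_s-\Pi_O)(\psi-\psi_\ell).$$

All second moments below are taken on $\mathcal V$. The first term has second moment at most $1/k_0\le C/M$.

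Neither $\psi_l$ nor $\psi_{l-1}$ uses the first $k_l$ retained observations. Since $k_l\ge k_\ell\ge M/(Cp)$, Lemma A.3 bounds the second moment of the $l$th term of the sum by

$$\frac{\iota_{k_l}+\iota_{k_{l-1}}}{k_l}\le C\left\{\frac{n^\delta\sqrt p+p\tau}M+\frac1n\right\}.$$

There are $O(\log n)$ such terms.

For the last term, both $d$ and $\tilde d$ are affine in $x$. So $\psi-\psi_\ell$ is the difference of the indicators of two disjoint sets, each an intersection of two half-spaces. Such sets form a class of VC dimension $O(p)$.

The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron *et al.*, 2005, Theorem 5.1) imply that, with conditional probability at least $1-1/n$, every set $E$ in this class satisfies

$$\{\hat\Pi_s(E)-\Pi_O(E)\}^2\le C\{\kappa\,\Pi_O(E)+\kappa^2\},\qquad\kappa=\frac{p\log n}{M}.$$

The last term therefore has second moment at most $C(\kappa\iota_{k_\ell}+\kappa^2+1/n)$. As $k_\ell\le M/p$, Lemma A.3 gives $\iota_{k_\ell}\le C(n^\delta p^{-1/2}+\tau+1/n)$.

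Combining these bounds by Minkowski's inequality, with $M=\lfloor n^{1-2\delta}\rfloor$ and $\varepsilon=5\delta$, proves the theorem. ∎
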